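# The Capacity of One-Shot Training in Large-Scale Quantized Rayleigh Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the capacity of a multi-antenna link whose receiver learns the channel from quantized pilots alone. The result holds to first order when the numbers of transmitters, receivers, and pilots grow proportionally, for real *iid* Rayleigh fading, Gaussian noise, and any finite quantizer. The converse covers every input distribution with a peak constraint on total power. The pilots are arbitrary, subject to a mild bound on their spectral norm. The capacity is an explicit function of the spectrum of the covariance of the channel estimate, and truncated Gaussian inputs attain it. We compute this covariance for isotropically distributed pilots of bounded normalized spectral norm. For *iid* Gaussian pilots and data, it follows that the replica-based equivalence with a known *iid* channel always overestimates the rate. For *iid* symbols of entropy $H_x$ from a finite constellation, the optimum number of pilots per transmitter is asymptotic to $2H_x/\ln\alpha$ as the receiver-to-transmitter ratio $\alpha$ grows. The predicted order was $(\ln\alpha)/\alpha$.

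**Index Terms**—training, capacity, quantization, large-scale systems

## I. Introduction

We first state the problem and summarize the results. A system with $M$ transmitters and $N$ receivers obeys

$$y_t=f\big(Gx_t/\sqrt M+v_t\big),\tag{1}$$

where $f$ acts elementwise and the unknown matrix $G$ is constant over a block. The first $T$ inputs $X_T=[x_1,\dots,x_T]$ are known pilots, with outputs $Y_T$. Gao and Hochwald [1] measure the value of such "one-shot" training by

$$I_M(x)=\frac1M I(x_{T+1};y_{T+1}\mid X_T,Y_T),\qquad x_{T+1}\sim x.\tag{2}$$

When $N/M\to\alpha$, the limit of (2) is $\alpha\,\mathcal I'(\mathcal X;\mathcal Y)$ in their notation. They prove an achievability theorem for it, and express it through derivatives of an entropy that, for (1), is supplied by the replica method. This leaves open both a rigorous evaluation of (2) and the value of

$$C_M=\sup\{I_M(x):\ |x|^2\le M\text{ almost surely}\}.\tag{3}$$

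A code whose symbols lie in different blocks sees a memoryless channel with output $(y_{T+1},Y_T)$, and $C_M$ is its Shannon capacity per transmitter. We call $C_M$ the one-shot capacity. Our assumptions are:

**A1:** The entries of $G$ are *iid* $\mathcal N(0,1)$, the noise is *iid* $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $f$ is a quantizer that divides $\mathbb R$ into $L$ nondegenerate intervals, $2\le L<\infty$.

**A2:** $N/M\to\alpha$ and $T/M\to k$, both positive and finite, and $\|X_T\|=o(M)$.

Here $\|\cdot\|$ is the spectral norm. For unit-power pilots, the last condition says that no single direction receives a fixed fraction of the pilot energy.

The pilots enter the answer through one matrix. Let $g$ be a row of $G$, let $\hat g$ be its conditional mean after training, and define

$$Q=\mathbb E[\hat g\hat g^\top\mid X_T],\tag{4}$$

with eigenvalues $q_1,\dots,q_M\in[0,1]$. The quantizer enters through one scalar entropy. For $0\le V\le P$ and independent $\omega\sim\mathcal N(0,P-V)$, $\xi\sim\mathcal N(0,1)$, $v\sim\mathcal N(0,\sigma^2)$, let

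$$\psi_P(V)=H\big(f(\omega+\sqrt V\xi+v)\,\big|\,\omega\big),\qquad b_P=2\psi_P'.\tag{5}$$

For powers $p_j\ge0$, put $P=\frac1M\sum_jp_j$ and $\mathcal E=\frac1M\sum_jp_j(1-q_j)$, and define

$$\mathcal R(q,p)=\frac1{2M}\sum_j\ln(1+\lambda p_jq_j)-\frac{\lambda V}2+\alpha\big[\psi_P(\mathcal E+V)-\psi_P(\mathcal E)\big],\tag{6}$$

where $(\lambda,V)$ is the unique solution of

$$V=\frac1M\sum_j\frac{p_jq_j}{1+\lambda p_jq_j},\qquad \lambda=\alpha\,b_P(\mathcal E+V).\tag{7}$$

Our main result (Theorem 3) is that, under A1 and A2,

$$C_M=\max_{p\ge0,\ \sum_jp_j\le M}\mathcal R(q,p)+o(1).\tag{8}$$

It rests on an equivalence between the trained system and a known Gaussian channel with transmit correlation $Q$ (Theorem 1). If the pilots are isotropically distributed in time and $\|X_T\|=O(\sqrt M)$, we also show (Theorem 2) that

$$Q\approx I-\big(I+sX_TX_T^\top/M\big)^{-1}\tag{9}$$

for a number $s$ determined by one scalar equation.

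The companion paper [2] applies the method of [1] and concludes, in effect, that $Q$ may be replaced by a multiple of the identity. With *iid* Gaussian pilots and data, this overestimates (2) for every $f$, $\sigma$, $\alpha$, and $k$ (Corollary 1). The difference changes the order of the optimum training time when there are many receivers (Theorem 4).

The usual training analyses, for linear and for quantized receivers, give lower bounds [3], [4]. An exact formula is proved in [5] for a known *iid* channel with *iid* inputs. We return to earlier work in Section IV-C.

Information is measured in nats. Each asymptotic statement holds along every admissible sequence, so its error is uniform. We may therefore pass to subsequences and condition on random pilots.

## II. Equivalence between Trained and Known-Channel Systems

### A. Concentration of the channel estimate

We use the auxiliary model

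$$y=f(Ag+\zeta+v'),\qquad g\sim\mathcal N(0,I_M).\tag{10}$$

The $n\times M$ matrix $A$ and the dither $\zeta\sim\mathcal N(0,P_{\rm d}I)$ are known, and $v'\sim\mathcal N(0,\sigma'^2I)$ with $\sigma'^2=\sigma^2+\mathcal E$. The parameters $P_{\rm d},\mathcal E\ge0$ are bounded, and $n/M$ has a positive finite limit. Write $\mathcal D=(y,\zeta)$, $\hat g=\mathbb E[g|\mathcal D,A]$, and $Q=\mathbb E[\hat g\hat g^\top|A]$. The training of one receiver is the case $A=X_T^\top/\sqrt M$, $P_{\rm d}=\mathcal E=0$.

Given $A$, $\zeta$, and any subset of the outputs, $(g,v'/\sigma')$ is a standard Gaussian vector restricted to a convex set. Such a vector satisfies the Poincaré inequality with constant one, so its covariance is at most $I$. Conditioning it on an event of probability $\pi$ moves its mean by at most $\sqrt{2\ln(1/\pi)}$; see [6].

*Replicas* $g^1,g^2,\dots$ are conditionally independent samples from the posterior.

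**Lemma 1.** *In (10), let $\|A\|=o(\sqrt M)$. For deterministic $B$ with $\|B\|\le1$, each of $\hat g^\top B\hat g$, $g^{1\top}B\hat g$, and $g^{1\top}Bg^2$ equals $\operatorname{tr}BQ+o(M)$ in probability.*

*Proof.* By the covariance bound, the three quantities differ by $O(\sqrt M)$ in $L^2$. We treat the first.

Fix a small $\epsilon>0$ and put $\epsilon'=h_2(2\epsilon)+2\epsilon\ln L+\epsilon$, where $h_2$ is the binary entropy. Call an outcome typical if:

1. $|\hat g|\le2\sqrt M$;
2. at most $\epsilon n$ quantizer inputs are within $\eta$ of a threshold;
3. $\Pr(y_S|y_{S^c},\zeta)\ge e^{-\epsilon'n}$ for every index set with $|S|\le2\epsilon n$.

Outcomes are typical with probability tending to one. The first property follows from $|\hat g|\le\mathbb E[\,|g|\mid\mathcal D]$. The second holds for small $\eta=\eta(\epsilon)$ because of the independent noise. The third fails for a given $S$ with probability at most $L^{|S|}e^{-\epsilon'n}$, and a union bound applies.

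Take two events whose probabilities are bounded below. By Gaussian concentration, they contain typical outcomes at distance $O(1)$ in the standardized coordinates of $(g,\zeta,v')$. The quantizer inputs of these outcomes differ by $o(\sqrt M)$ in norm. Their outputs therefore differ on a set $S$ with $|S|\le2\epsilon n$. Discarding $y_S$ moves each posterior mean by at most $\sqrt{2\epsilon'n}$.

Only the two dithers now differ. The log-likelihood $\ell_t$ of an output, as a function of its noiseless input, satisfies $|\ell_t''|\le\sigma^{-2}$. The derivative of the posterior mean along a unit direction $\theta$ of $\zeta$ is $\operatorname{Cov}(g,\sum_{t\notin S}\theta_t\ell'_t)$. By the Poincaré inequality, its norm is at most $\|A\|/\sigma^2$.

The two values of $\hat g$ thus differ by at most $2\sqrt{2\epsilon'n}+o(\sqrt M)$. Apply this to the upper and lower tails of $\hat g^\top B\hat g/M$ and let $\epsilon\searrow0$. The variable concentrates, and by uniform integrability it does so at its mean. ∎

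### B. Inner products of dependent vectors

A sequence of random vectors $a$ is *sub-Gaussian* if $\mathbb Ee^{\theta\cdot a}\le Ke^{K|\theta|^2}$ for all $\theta$, with $K$ independent of the dimension. By Hölder's inequality, a concatenation of a fixed number of such vectors is sub-Gaussian, however they are coupled.

Replicas have dependent coordinates, so we need the following central limit theorem. Statements of this kind for log-concave vectors are studied in [7].

**Lemma 2.** *Let $a,w\in\mathbb R^m$ be sub-Gaussian, let $|\varphi|\le1$, and let $(a,\varphi)$ be independent of $w$. Suppose that $\Sigma\succeq0$ has bounded norm and that $a^\top Ba=\operatorname{tr}B\Sigma+o(m)$ in probability whenever $\|B\|\le1$. Then*

$$\mathbb E\big[\varphi\,e^{ia\cdot w/\sqrt m}\big]-\mathbb E\varphi\;\mathbb E e^{-w^\top\Sigma w/(2m)}\to0.$$

*Proof.* The hypotheses survive conditioning $a$ on an event of probability bounded below. Approximating $\varphi$ by simple functions, we may take $\varphi=1$.

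Let $\xi_1,\xi_2,\dots$ be independent, each drawn from the law of $a$ or of $w$ according to a fair coin. Label $i$ with its coin and with $\xi_i^\top\Sigma\xi_i/m$. Put $u_{ij}=\xi_i\cdot\xi_j/\sqrt m$ for $i\neq j$.

If independent $U,U'$ both have moment generating functions at most $K_1e^{K_2|\theta|^2}$, then

$$\mathbb Ee^{U\cdot U'/\sqrt m}\le K_1\mathbb Ee^{K_2|U'|^2/m}\le K_1^2(1-4K_2^2/m)^{-m/2}.$$

The second step linearizes the square with a Gaussian integral. Hence, for fixed $r$ and $t$,

$$\limsup_m\ \mathbb E\exp\Big(t\sum_{i\le r<j\le2r}u_{ij}\Big)\le K^{2r}e^{2K^2r^2t^2}.\tag{11}$$

Along a subsequence, the labeled array converges in law, with its exponential moments in the $u_{ij}$. The limit is jointly exchangeable, and its subarrays on disjoint index sets are independent. By the Aldous–Hoover theorem [8, Ch. 7], there are *iid* uniform variables $x_i$ that determine the labels and given which the $u_{ij}$, $i<j$, are independent with laws $W_{x_ix_j}$. Let $\Lambda_{xy}$ be the logarithm of the moment generating function of $W_{xy}$.

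*Step 1: A quadratic bound.* In (11), restrict the first $r$ variables $x_i$ to one interval and the others to a second interval. Apply Jensen's inequality, take logarithms, divide by $r^2$, and let $r\to\infty$. The average of $\Lambda_{xy}(t)$ over any rectangle is then at most $2K^2t^2$. So, for almost all $(x,y)$,

$$\Lambda_{xy}(t)\le2K^2t^2\quad\text{for all }t.\tag{12}$$

*Step 2: Positivity.* Let $\lambda,\lambda'$ range over a finite subset of $\mathbb Q^r$. The kernel $\exp\big((\sum\lambda_i\xi_i)\cdot(\sum\lambda'_j\xi'_j)/\sqrt m\big)$ is positive semidefinite. The traces of its third and higher powers are exponential moments of the array. They converge to those of the kernel

$$\mathcal K=\exp\sum_{i,j\le r}\Lambda_{x_iy_j}(\lambda_i\lambda_j').\tag{13}$$

Thus $\operatorname{tr}[\mathcal K^3\pi(\mathcal K)^2]\ge0$ for every polynomial $\pi$, and $\mathcal K$ has no negative eigenvalue.

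For $r=1$, the kernel is bounded for each $\lambda,\lambda'$, and its spectral expansion gives

$$e^{\Lambda_{xy}(\lambda\lambda')}=\langle\phi_\lambda(x),\phi_{\lambda'}(y)\rangle\tag{14}$$

almost everywhere, for all rational $\lambda,\lambda'$, with $\phi_\lambda(x)$ in a separable Hilbert space. Discard the null set of $x$ for which $(\phi_\lambda(x))_\lambda$ is outside the support of its law. The laws obeying (12) form a compact set. By taking limits, we may therefore define $W_{xy}$ for all remaining pairs, including $x=y$, so that (12) and (14) hold. The kernel (13) is continuous in the vectors $\phi$, so it is now positive semidefinite pointwise.

Let $\mathcal B$ be the bilinear form with kernel $\Lambda_{xy}(\lambda\lambda')$. The Cauchy–Schwarz inequality for (13) reads

$$2\mathcal B(\mu,\mu')\le\mathcal B(\mu,\mu)+\mathcal B(\mu',\mu')$$

for all finite counting measures $\mu,\mu'$ on pairs $(x,\lambda)$; shorter lists are padded with $\lambda=0$. Hence $\mathcal B$ is positive semidefinite.

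*Step 3: Gaussianity.* Expand $\Lambda_{xy}(t)=\sum_jc_j(x,y)t^j$ near zero. Finite differences in $\lambda$ and $\lambda'$ show that each $c_j$ is a positive semidefinite kernel. Thus $\Lambda_{xx}$ has nonnegative coefficients. It is analytic near the whole real axis, so by Pringsheim's theorem its series converges everywhere. Now (12) forces $c_j(x,x)=0$ for $j\ne2$, and then $c_j(x,y)=0$ too. Every $W_{xy}$ is a centered Gaussian.

*Step 4: The variance.* Consider the kernel $\Delta(a,w)=[(a\cdot w)^2-w^\top\Sigma w]/m$. It maps $h(w)$ to $(a^\top Ba-\operatorname{tr}B\Sigma)/m$, where $B=\mathbb E[h(w)ww^\top]$ has norm $O(\|h\|_2)$. Its operator norm on $L^2$ therefore tends to zero, while its Hilbert–Schmidt norm stays bounded. Hence $\operatorname{tr}(\Delta\Delta^*)^2\to0$. This trace converges to the corresponding trace of the limiting kernel, which must vanish. So, when $x$ is labeled $a$ and $y$ is labeled $w$, the variance of $W_{xy}$ is almost surely the numerical label of $y$. ∎

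### C. The equivalent system

A *receiver type* consists of a random pair $(\gamma,\mathcal D)$, independent of the message $x$, and a function $z(\gamma,x)$. The receiver observes $\mathcal D$ and $f(z+v)$. We compare systems of $N$ independent receivers by the replacement method; see [9], [10] for related uses.

**Lemma 3.** *(a) Let $\gamma^1,\dots,\gamma^r$ be replicas given $\mathcal D$, and let $(x^1,\dots,x^r)$ be any coupling of copies of $x$, independent of them. Suppose that, for all $r$ and all such couplings, the vectors $(z(\gamma^l,x^l))_{l\le r}$ of two types give asymptotically equal expectations to bounded Lipschitz functions. Then the two mutual informations differ by $o(M)$.*

*(b) If two types differ only in the function $z$, and $\mathbb E|z-z'|\le\delta$, the mutual informations differ by at most $N\eta(\delta)$. Here $\eta$ depends only on $f$ and $\sigma$, and $\eta(\delta)\to0$ as $\delta\to0$.*

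*Proof.* Change the receivers one at a time. Let $\mathcal O$ be the observations of the other $N-1$. The changing receiver contributes $H(y|\mathcal D,\mathcal O)-H(y|\mathcal D,x)$. With the Lipschitz functions $\pi_j(z)=\Pr(f(z+v)=j)$, we have

$$\mathbb E\big[\Pr(y=j|\mathcal D,\mathcal O)^r\big]=\mathbb E\prod_{l\le r}\pi_j\big(z(\gamma^l,x^l)\big),$$

where the $x^l$ are replicas given $\mathcal O$. Each has the law of $x$. The same identity holds for $\Pr(y=j|\mathcal D,x)$ with all $x^l=x$. Uniform polynomial approximation of $-t\ln t$ on $[0,1]$ proves both parts. ∎

Taking the message to be a coupled pair of inputs, part (b) also lets us replace an input by a nearby one.

Let $\bar G,\tilde G$ be independent $N\times M$ standard Gaussian matrices, with $\bar G$ known and $\tilde G$ unknown. The equivalent system, with input $w$ and known Gaussian dither $\zeta$, is

$$\bar y=f\Big(\big[\bar GQ^{1/2}+\tilde G(I-Q)^{1/2}\big]w/\sqrt M+\zeta+v\Big).\tag{15}$$

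**Theorem 1.** *Assume A1 and A2, and let $w$ be sub-Gaussian. Then, with $\zeta=0$,*

$$I_M(w)=\tfrac1MI(w;\bar y\mid\bar G)+o(1).\tag{16}$$

*For deterministic $c$ with $|c|^2\le M$, and dither power $P_{\rm d}=|c|^2/M$,*

$$I_M(c+w)\le\tfrac1MI(w;\bar y\mid\bar G,\zeta)+o(1).\tag{17}$$

*Proof.* For one trained receiver, let $a=(g^1,\dots,g^r)$. By Lemma 1, this vector satisfies the hypothesis of Lemma 2, where $\Sigma$ has diagonal blocks $I$ and off-diagonal blocks $Q$. This $\Sigma$ is also the covariance of the Gaussian replicas of a channel row in (15).

Apply Lemma 2 to $a$ and $\sqrt r\,(t_1w^1,\dots,t_rw^r)$, with $\varphi=\exp(i\sum_lt_l\,g^l\cdot c/\sqrt M)$. Characteristic functions and tightness verify the hypothesis of Lemma 3(a). We may therefore pass $w$ through an independent Gaussian row as in (15), while keeping the offset $g\cdot c/\sqrt M$ and the original training data. For $c=0$, those data are irrelevant, which gives (16). In general the offset is $\mathcal N(0,|c|^2/M)$ and independent of $w$, and revealing it gives (17). ∎

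## III. Computation of $Q$ and Examples

### A. The scalar quantizer

In (5), let $y$ be the quantizer output and $u(\omega,y)=\partial_\omega\ln\Pr(y|\omega)$. The heat equation gives $b_P(V)=\mathbb Eu^2>0$, and Gaussian integration by parts gives $\mathbb E[\sqrt V\xi\,|\,\omega,y]=Vu$. The function $u$ grows at most linearly. Its derivatives are bounded, being scaled cumulants of a truncated Gaussian up to a constant.

**Lemma 4.** *Let $W=V+\sigma^2$. Then $Wb_P(V)<1$, and both $Wb_P(V)$ and $1/b_P(V)-V$ are nondecreasing in $V$. In particular, $b_P(V)$ decreases and $Vb_P(V)$ increases.*

*Proof.* Let $\Delta$ be the variance of the quantizer input given $(\omega,y)$. Then $0<\Delta\le W$ and $\mathbb E\Delta=W-W^2b_P$. The variable $\omega$ is equivalent to an observation of that input in Gaussian noise of precision $\gamma-1/(P+\sigma^2)$, where $\gamma=1/W$. The derivative formula for the mean-square error [11] gives $-\partial_\gamma\mathbb E\Delta=\mathbb E\Delta^2$. This lies between $(\mathbb E\Delta)^2$ and $\mathbb E\Delta/\gamma$. Hence $\gamma\,\mathbb E\Delta=1-Wb_P$ and $1/\mathbb E\Delta-\gamma=(1/b_P-W)^{-1}$ are nondecreasing in $\gamma$. ∎

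### B. Isotropic pilots

**Theorem 2.** *In (10), let $A=OA_0$, where $O$ is Haar orthogonal and $A_0$ is deterministic with bounded norm. Put $\rho=\|A\|_F^2/n$, $P=\rho+\mathcal E+P_{\rm d}$, and*

$$s(V)=\frac{b_P(\mathcal E+V)}{1-Vb_P(\mathcal E+V)}.$$

*The equation*

$$Vb_P(\mathcal E+V)=\frac1n\operatorname{tr}\Big[I-\big(I+s(V)A^\top A\big)^{-1}\Big]\tag{18}$$

*has a unique solution $V\in[0,\rho]$, and*

$$\mathbb E\,\big\|I-Q-\big(I+s(V)A^\top A\big)^{-1}\big\|_F^2=o(M).\tag{19}$$

*If $d/M\to0$ slowly enough, then also*

$$H(y_1\mid y_{d+1},\dots,y_n,\zeta,A)=\psi_P(\mathcal E+V)+o(1).\tag{20}$$

*Proof.* By Lemma 4, the left side of (18) increases with slope bounded below, and the right side is nonincreasing. The left side equals $sV/(1+sV)$. It vanishes at zero and, by Jensen's inequality, is at least the right side at $\rho$. So there is exactly one solution.

Write $a_t$ for the rows of $A$, $z=Ag$, $\hat z=A\hat g$, and $\mathbf u=\mathbb E[v'|\mathcal D,A]/\sigma'^2$. Given $A$, the vector $g-A^\top v'/\sigma'^2$ is independent of $(Ag+v',\zeta)$. Hence

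$$\hat g=A^\top\mathbf u.\tag{21}$$

*Step 1: Removing a block.* Add one output to an observed set $S$. The change in the posterior mean of $(g,v'/\sigma')$ has conditional covariance at most $I$ and of rank less than $L$. Its mean-square norm is thus at most $L$. The rows in $S$ are exchangeable, so if $1\in S$, the estimates of $z_1$ and $v_1'$ change by $O(1/|S|)$ in mean square. These changes are orthogonal. Discarding $y_2,\dots,y_d$ therefore changes $\hat z_1$ and $\mathbf u_1$ by $O(d/n)$ in mean square.

*Step 2: Predicting the first output.* Let $A'$ be the last $n-d$ rows. Let $h$ be the posterior mean of $g$ from those rows, and $Q'$ its covariance. By invariance, the first $d$ rows can be written as $O_dU$, with $O_d$ Haar and independent of $(U,A')$. Thus $a_1=U^\top\theta$ for a uniform unit vector $\theta\in\mathbb R^d$. The row norms of $A$ concentrate, so $\|U\|_F^2/d=\rho+o(1)$. Define

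$$V'=\min\{\rho,\ \operatorname{tr}[U(I-Q')U^\top]/d\}.$$

Let $g^l$ be replicas given the last $n-d$ rows. Lemma 1 shows that the inner products among $Uh,Ug^1,Ug^2$, divided by $d$, are $\rho-V'+o(1)$, except that $|Ug^l|^2/d=\rho+o(1)$. This holds for every fixed ratio $d/M$, hence also when $d/M\to0$ slowly. We take $d\ge M^{3/4}$.

Put $\omega_0=a_1\cdot h$. Given $(U,A')$, the triple $(\omega_0,\,a_1\cdot g^1-\omega_0,\,a_1\cdot g^2-\omega_0)$ is asymptotically a triple of independent centered Gaussians with variances $\rho-V',V',V'$. A second-moment computation with bounded Lipschitz test functions shows that the posterior of $z_1$ given the last $n-d$ rows approaches $\mathcal N(\omega_0,V')$ in probability. Bayes' rule, bounded fourth moments, and Step 1 now yield, in $L^2$,

$$\mathbf u_1=u+o(1),\qquad\hat z_1=\omega_0+V'u+o(1).\tag{22}$$

Here $u=u(\omega_0+\zeta_1,y_1)$ is the scalar score at variance $\mathcal E+V'$. The entropy in (20) is likewise $\mathbb E\psi_P(\mathcal E+V')+o(1)$.

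*Step 3: $V'$ does not depend on the block.* Let $\bar e=\frac1n\operatorname{tr}[A(I-Q)A^\top]$. This is the average of the bounded exchangeable variables $\mathbb E[(z_t-\hat z_t)^2|A]$, so it is within $o(1)$ of the average of the first $d$. By Step 1, $Q-Q'\succeq0$ has expected trace at most $Ld$, so $\bar e$ is also within $o(1)$ of a function of $A'$. Conditioning on $(U,A')$ and using (22) gives

$$\bar e=e(V')+o(1),\qquad e(V)=V-V^2b_P(\mathcal E+V)=\frac1{1/V+s(V)}.$$

The function $e$ is strictly increasing. Thus $V'=V_A+o(1)$, where $V_A=e^{-1}(\min\{\bar e,e(\rho)\})$ is a symmetric function of the rows of $A$.

*Step 4: Decorrelation.* We claim that

$$\mathbb E\,\Big|\mathbb E\big[\big(\mathbf u_1-s(V_A)(z_1-\hat z_1)\big)g\ \big|\ A\big]\Big|^2\to0.\tag{23}$$

Bessel's inequality gives $|\mathbb E[\chi g|A]|^2\le\mathbb E[\chi^2|A]$ for any $\chi$. We may therefore change the scalar factor by $o(1)$ in $L^2$. By (22), we may replace it by $(1+sV')u-s(z_1-\omega_0)$, with $s=s(V')$. Averaging over $\zeta_1$ and $v_1'$ gives a smooth function $F(z_1,\omega_0)$ whose derivatives have polynomial growth.

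Under the limiting Gaussian law, $F$ has conditional mean zero given $\omega_0$. It is also orthogonal to $z_1-\omega_0$, because $(1+sV')\,b_P(\mathcal E+V')=s$.

Replace $\theta$ by $\gamma/\sqrt d$, with $\gamma$ standard Gaussian, at a cost $o(1)$ in $L^2$. For fixed $(g,h)$, project $F$ onto the affine functions of $\gamma$. By the orthogonality just noted and Step 2, this projection is $o(1)$ in $L^2$. Let $F_\perp$ be the remainder.

Let $(\tilde g,\tilde h)$ be an independent copy of $(g,h)$ given $(U,A')$, with corresponding function $\tilde F$. It remains to bound $\mathbb E[(g\cdot\tilde g)F_\perp\tilde F_\perp]$. Take a second-order Taylor expansion in the correlation between the Gaussian arguments of $F$ and $\tilde F$. It shows that $\mathbb E_\gamma[F_\perp\tilde F_\perp]$ is half an average of $\langle\nabla_\gamma^2F,\nabla_\gamma^2\tilde F\rangle$.

Every term of this product contains two cross inner products such as $Ug\cdot U\tilde h/d$. These are $O(d^{-1/2})$ in every $L^p$, since $g$ and its conditional mean $h$ are sub-Gaussian. The expectation is thus $O(\sqrt M/d)$, which proves (23).

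*Step 5: Conclusion.* By exchangeability, (23) gives

$$\mathbb E[\mathbf ug^\top|A]=s(V_A)A(I-Q)+\Delta,\qquad\mathbb E\|\Delta\|_F^2=o(M).$$

Multiply by $A^\top$ and use (21) to obtain

$$\big(I+s(V_A)A^\top A\big)(I-Q)=I-A^\top\Delta.$$

Substituting into $\bar e=e(V_A)+o(1)$ shows that $V_A$ solves (18) up to $o(1)$. Hence $V_A=V+o(1)$ in probability, and (19) and (20) follow. ∎

The scalar equation (18) is the one predicted by the replica method for rotationally invariant matrices [12]. For the capacity we need the matrix statement (19). Steps 1 and 2 are a cavity argument in the manner of [13], and Step 4 uses an idea of Hall and Li [14].

*Example 1: Gaussian pilots.* If $X_T$ has *iid* $\mathcal N(0,1)$ entries, Theorem 2 applies after conditioning on $A^\top A$. The limiting spectrum of $Q$ is the image of a Marchenko–Pastur law under $\ell\mapsto s\ell/(1+s\ell)$, with $s>0$. It is never a point mass.

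*Example 2: Orthogonal pilots.* If $T\le M$ and $AA^\top=I$, the outputs are independent and $Q=b_1(1)A^\top A$ exactly. If $T\ge M$ and $A$ is isotropic with $A^\top A=(T/M)I$, then $Q\approx\frac{ks}{1+ks}I$. Here $s=s(V)$ and $Vb_1(V)=s/(1+ks)$.

## IV. Input Distribution and Capacity

### A. Gaussian inputs

For $P\ge\frac1M\sum_jp_j$, let $\mathcal R_P(q,p)$ be given by (6) and (7) with this value of $P$. The excess is the power of a known dither. If all $p_jq_j$ vanish, then $V=\mathcal R_P=0$. Otherwise (7) is equivalent to

$$1=\frac1M\sum_j\frac{p_jq_j}{V+\alpha Vb_P(\mathcal E+V)\,p_jq_j}.\tag{24}$$

By Lemma 4, the right side has negative derivative in $V$. It is infinite at zero and at most one at $\frac1M\sum_jp_jq_j$. So the solution is unique and depends smoothly on the parameters. Since (7) makes (6) stationary in $\lambda$ and $V$,

$$\partial_\alpha\mathcal R_P=\psi_P(\mathcal E+V)-\psi_P(\mathcal E),\tag{25}$$

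$$2M\,\partial_{p_j}\mathcal R_P=\frac{\lambda q_j}{1+\lambda p_jq_j}-\alpha(1-q_j)\big[b_P(\mathcal E)-b_P(\mathcal E+V)\big].\tag{26}$$

**Lemma 5.** *(a) In (15), let $w$ be centered Gaussian, with independent components of bounded variances $p_j$ along the eigenvectors of $Q$. Let $P=P_{\rm d}+\frac1M\sum_jp_j$ be bounded. Then $\frac1MI(w;\bar y|\bar G,\zeta)=\mathcal R_P(q,p)+o(1)$.*

*(b) $\mathcal R_P(q,tp)$ is nondecreasing in $t$ as long as $t\sum_jp_j\le MP$.*

*(c) For each $\epsilon>0$, some bound on $\max_jp_j$, independent of $M$ and $q$, lowers the maximum in (8) by at most $\epsilon$.*

*Proof.* (a) Pass to a subsequence on which $P$ and the empirical law of $(p_j,q_j)$ converge. Given $w$, the $\tilde G$ term is white Gaussian noise, whose variance concentrates at $\mathcal E$. By Lemma 3(b), we may set this variance to $\mathcal E$.

The first $n\sim\kappa M$ receivers then form the model (10), where $g$ is the standardized input and $A$ has *iid* rows $\mathcal N(0,\operatorname{diag}(p_jq_j)/M)$. By the Marchenko–Pastur theorem [15], the right side of (18) is $s\tilde V/(1+s\tilde V)+o(1)$, where

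$$\tilde V=\frac1M\sum_j\frac{p_jq_j}{1+\kappa\,p_jq_j\,s/(1+s\tilde V)}.$$

Thus $\tilde V=V+o(1)$, and (18) becomes (7) with $\kappa$ in place of $\alpha$. Call its solution $V_\kappa$; it is continuous in $\kappa$.

The conditional entropies of successive outputs are nonincreasing. So (20) and the chain rule give

$$\tfrac1MH(\bar y|\bar G,\zeta)=\int_0^\alpha\psi_P(\mathcal E+V_\kappa)\,d\kappa+o(1).$$

Subtract $\frac1MH(\bar y|\bar G,\zeta,w)=\alpha\psi_P(\mathcal E)+o(1)$ and use (25).

(b) Equations (7) and (26) give

$$2\sum_jp_j\,\partial_{p_j}\mathcal R_P=\alpha\big[(\mathcal E+V)b_P(\mathcal E+V)-\mathcal Eb_P(\mathcal E)\big],$$

which is nonnegative by Lemma 4.

(c) Put $\lambda_0=\alpha/\sigma^2$. The right side of (26) is at most $\lambda_0/(1+\lambda_0p_j)$. Setting all $p_j>\bar p$ to zero, with $P$ fixed, therefore costs at most $\ln(1+\lambda_0\bar p)/(2\bar p)$. If the remaining average power is below $1/\bar p$, the remaining rate is at most $\lambda_0/(2\bar p)$, and we take $p=0$. Otherwise we scale back to power $P$. By (b) this does not lower the rate, and all powers stay below $\bar p^2$. Take $\bar p$ large. ∎

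### B. Capacity theorem

Theorem 1 does not by itself give a converse. An input aligned with a few pilots sees a non-Gaussian channel, and could create an offset that the receivers partly know. We show that every input reduces to one such offset plus a sub-Gaussian vector. Lemma 5(b) then shows that the power in the offset is better spent on data.

**Theorem 3.** *Under A1 and A2,*

$$C_M=\max_{p\ge0,\ \sum_jp_j\le M}\mathcal R(q,p)+o(1).$$

*Centered Gaussian inputs with independent components along the eigenvectors of $Q$, projected onto the ball $|x|^2\le M$, attain $C_M$ up to $o(1)$.*

*Proof.* For bounded $p_j$, Theorem 1 and Lemma 5(a) show that the Gaussian input achieves $\mathcal R(q,p)+o(1)$. Projection onto the ball moves it by $o(\sqrt M)$ in $L^2$, which is harmless by Lemma 3(b). Lemma 5(c) completes the achievability proof. We prove the converse in three steps.

*Step 1: Decomposing the input.* Fix $\epsilon>0$ and let $\mu_1$ be any law on the ball. Given a nonzero measure $\mu_j$, let $c_j$ maximize

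$$Z_j(c)=\int e^{-\epsilon|x-c|^2}d\mu_j(x).$$

Set $d\nu_j=e^{-\epsilon|x-c_j|^2}d\mu_j$ and $\mu_{j+1}=\mu_j-\nu_j$. Since $Z_j(c_j)\ge Z_j(0)$, each step removes at least a fraction $e^{-\epsilon M}$ of the remaining mass. After $\lceil Me^{\epsilon M}\rceil$ steps, at most $e^{-M}$ remains. This remainder is negligible because the output entropy is at most $N\ln L$. Conditioning on the index of the piece costs at most $\epsilon M+O(\ln M)$ nats.

Under the normalized $\nu_j$, put $w=x-c_j$. The inequality $Z_j(c_j+\theta/(2\epsilon))\le Z_j(c_j)$ says that

$$\mathbb Ee^{\theta\cdot w}\le e^{|\theta|^2/(4\epsilon)}.\tag{27}$$

In particular $w$ is centered, so $|c_j|^2\le M$. Taking the best piece, we obtain $C_M\le I_M(c+w)+\epsilon+o(1)$, with $w$ satisfying (27). Since $c\cdot w=O(\sqrt M)$ in $L^2$, we also have $|c|^2+|w|^2\le M+o(M)$ in probability. By (17), it suffices to bound the information in (15) with $P_{\rm d}=|c|^2/M$.

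*Step 2: Making the input Gaussian.* Fix $\delta>0$ and round the $q_j$ down to multiples of $\delta^2$. By Lemma 3(b), the cost per transmitter vanishes with $\delta$. There are now boundedly many eigenspaces. Along a subsequence, their dimensions divided by $M$ converge. By (27), those of dimension $o(M)$ carry energy $o(M)$, and we delete the corresponding components of $w$.

The information is unchanged by an orthogonal map within any eigenspace. By concavity in the input law, applying independent Haar maps does not decrease it. The input is now a mixture of uniform laws on products of spheres, with radii $r_i\sqrt M$.

Replace $(r_i)$ by the nearest point of a $\delta$-net of $\{r\ge0:\sum_ir_i^2\le1-P_{\rm d}\}$. The cost again vanishes with $\delta$. The net has bounded size, so we may fix the radii at a cost of $O(1)$ nats. A product of spheres can be coupled, within $O(1)$ in $L^2$, to a Gaussian vector with the same energy in each eigenspace. Its variances $p_j$ are bounded. Replace the input by this vector and restore the original $Q$, both by Lemma 3(b).

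*Step 3: Removing the dither.* By Lemma 5(a), the resulting rate is $\mathcal R_P(q,p)+o(1)$, with $P=P_{\rm d}+\frac1M\sum_jp_j\le1$. If $p=0$, this is $o(1)$. Otherwise scale $p$ up to average power $P$. By Lemma 5(b), the rate is at most the maximum in (8), plus $o(1)$. Let $M\to\infty$, then $\delta\searrow0$, and then $\epsilon\searrow0$. ∎

Step 1 is in the spirit of the low-entropy decompositions of [16]. The symmetrization in Step 2 is Telatar's argument [17].

### C. Discussion of earlier formulas

Hassibi and Hochwald [3] obtain a lower bound for a linear receiver by treating the estimation error as worst-case noise. Formally putting $\psi_P(V)=\frac12\ln(V+\sigma^2)$ in (6) gives the large-system value of their bound. For quantized receivers, [4] first linearizes the quantizer. Theorem 3 needs neither step and includes a converse.

The entropy that [1] proposes to differentiate comes from replica calculations such as [18]. The replica solution of the underlying extensive-rank factorization problem was later found to be inexact [19]. Theorem 1 of [2], stated there for complex and for real systems, equates the limit of (2) with the rate of

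$$\bar y=f\big(\sqrt{(1-\mathcal E)/M}\;\bar Gx+\bar v\big),\qquad\bar v\sim\mathcal N\big(0,(\sigma^2+\mathcal E)I\big),\tag{28}$$

where $\mathcal E=1-\operatorname{tr}Q/M$ is the mean-square error of the channel estimate.

**Corollary 1.** *Assume A1 and A2, and let the data be iid $\mathcal N(0,1)$.*

*(a) With iid $\mathcal N(0,1)$ pilots, the limit of $I_M$ is strictly smaller than the limiting rate of (28), for all $f,\sigma,\alpha,k$.*

*(b) Among the isotropic pilots of Theorem 2 with $\|X_T\|_F^2=MT$, the orthogonal pilots of Example 2 maximize $I_M$ up to $o(1)$.*

*Proof.* (a) By Theorem 1 and Lemma 5(a), both rates are given by (6) with $p_j=1$ and the same $\mathcal E$. For (28), all $q_j$ are replaced by their average. The summand in (24) is strictly concave in $q_j$, and the limiting spectrum in Example 1 is not a point mass. So the true $V_\kappa$ is strictly smaller for every $\kappa>0$. Since $\psi_1$ is strictly increasing, integrating (25) proves the claim.

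(b) The rank of $A$ is at most $\min(T,M)$. By Jensen's inequality, orthogonal pilots maximize the right side of (18) for each $V$. They therefore maximize its solution, and hence the limit of $\operatorname{tr}Q/T$. They also spread this trace equally over $\min(T,M)$ eigenvalues, which is best by the argument of (a). Finally, the rate increases in each $q_j$, because

$$2M\,\partial_{q_j}\mathcal R=\frac\lambda{1+\lambda q_j}+\alpha\big[b_1(\mathcal E)-b_1(\mathcal E+V)\big]>0.\qquad∎$$

## V. Optimum Training with Many Receivers

Let the blocklength be $\beta M$, so that the training fraction is $\tau=k/\beta$. Define

$$\mathcal R_{\rm opt}=\sup_{0<k<\beta}\ (1-k/\beta)\,\limsup_{M\to\infty}\ \sup I_M.$$

The inner supremum is over the permitted inputs and over all pilots with $|x_t|^2\le M$. The norm condition in A2 is not imposed.

**Theorem 4.** *Assume A1, fix $\beta$, and let $\alpha\to\infty$.*

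*(a) For arbitrary inputs with $|x|^2\le M$, and $k_*=\min(1,\beta/2)$,*

$$\mathcal R_{\rm opt}=\tfrac12k_*(1-k_*/\beta)\ln\alpha+O(1).$$

*Every choice of $k$ that attains this expansion tends to $k_*$.*

*(b) For iid inputs from a fixed finite constellation with mean zero, variance one, and entropy $H_x$,*

$$\mathcal R_{\rm opt}=H_x-\frac{2H_x^2+o(1)}{\beta\ln\alpha}.$$

*Every choice of $k$ that attains this expansion satisfies $k\ln\alpha\to2H_x$.*

*Proof.* Let $\Pi$ project onto the span of the pilots. Training depends on $G$ only through $G\Pi$. Given $x$, the vector $G(I-\Pi)x$ has the law of $|(I-\Pi)x|\,\xi$, with $\xi$ an independent standard Gaussian vector. Reveal $G\Pi$, $\xi$, and the unquantized output. The result is a coherent Gaussian channel with the same input power and at most $\min(T,M)+1$ inputs. The log-determinant bound and Jensen's inequality give, whenever $\mathbb E|x|^2\le M$,

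$$I_M\le\frac{k'}2\ln\Big(1+\frac{\alpha}{k'\sigma^2}\Big)+o(1),\qquad k'=\min(k,1).\tag{29}$$

Together with $I_M\le H_x$ in case (b), this gives both upper bounds and both restrictions on $k$.

For achievability, use $AA^\top=I$, so that $Q=qA^\top A$ with $q=b_1(1)$. In (a), take $k=k_*$ and put power $1/k$ in each trained direction. Then $\lambda\ge\alpha q$ and $\lambda V\le1$, so (6) is at least $\frac k2\ln(1+\alpha q^2/k)-\frac12$.

In (b), let the row space of $A$ be uniformly random, and use (16). The rows $\bar g_i$ of $\bar GA^\top$ are standard Gaussian vectors in $\mathbb R^T$. Let $t_i$ indicate that $\bar y_i$ is the top quantizer level. Gaussian integration by parts gives

$$\mathbb E[t_i\bar g_i\mid x,A]=c(x)\,Ax/\sqrt M.$$

Here $c(x)$ is bounded and converges in probability to a constant $c_0>0$, namely $\sqrt q$ times the $\mathcal N(0,1+\sigma^2)$ density at the top threshold. Hence $\hat m=\frac{\sqrt M}{c_0N}\sum_it_i\bar g_i$ satisfies $\mathbb E|\hat m-Ax|^2\le2T/(c_0^2\alpha)$ for large $M$. With probability at least $1-\delta$,

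$$|\hat m-Ax|^2\le R^2:=2T/(c_0^2\alpha\delta).$$

Decode to any typical sequence $x'$ with $|\hat m-Ax'|\le R$. For a unit vector $\theta$, we have $\Pr(|A\theta|^2\le\eta T/M)\le(e\eta)^{T/2}$ [20]. So, if $x'$ differs from $x$ in at least $\delta M$ places,

$$\Pr\big(|A(x-x')|\le2R\big)\le\big(c_1/(\alpha\delta^2)\big)^{T/2},$$

where $c_1$ does not depend on $k$, $\alpha$, or $\delta$.

There are $e^{M(H_x+o(1))}$ typical sequences. If $\frac k2\ln(\alpha\delta^2/c_1)>H_x$, the symbol error rate is therefore at most $2\delta+o(1)$. Fano's inequality gives $I_M\ge H_x-O(\delta\ln(1/\delta))-o(1)$ on average over $A$, and hence for some $A$. Take $\delta=(\ln\alpha)^{-2}$ and $k$ just above $2H_x/\ln(\alpha\delta^2/c_1)$. ∎

For binary signaling in each real dimension, [2, (25)–(26)] derives from the complex form of (28) an optimum training fraction of order $(\ln\alpha)/\alpha$. By (29), the true rate with that much training tends to zero. Halving the optimum training time requires roughly squaring $\alpha$.

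## VI. Discussion and Conclusion

### A. Pilots that are not isotropic

Theorem 3 reduces pilot design under A2 to the question of which spectra $Q$ can have. We have not determined the best deterministic pilot matrix, but its possible advantage can be bounded.

If $|x_t|^2=M$ for every pilot, the van Trees inequality [21] gives $I-Q\succeq(I+s(0)A^\top A)^{-1}$, where $s(0)=b_1(0)$. By the proof of Corollary 1(b), with *iid* Gaussian data no such design satisfying A2 exceeds the orthogonal-pilot rate with $s(V)$ replaced by $s(0)$. Also $s(1)\le s(V)\le s(0)$. For the sign quantizer with $\sigma^2=1$, these endpoints are approximately $0.47$ and $0.48$.

### B. Other system models

Theorem 1 uses the fading law only through sub-Gaussianity, concentration of quadratic forms, and the law of the offset. The explicit capacity relies on more: the offset must be Gaussian, and the quantizer cells must be intervals. These properties give the unique solution of (7) and rule out a gain from dithering. For other fading laws, or for receivers that are not monotone, the one-shot capacity remains open.
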